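# Short Portable Reputations Must Be Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

A chess rating is *portable*, in that a game reads and changes only the ratings of its two players. It is also *short* and *public*. Christiano (2016) showed that a reputation system can protect every set of users from manipulation by all the others, using an algorithm that consults the history of the whole community. We ask whether the same protection can come from a reputation that looks like a chess rating.

We show that any two of the three properties are attainable, but not all three. Suppose that each of $N$ users meets at most one partner a day. We give a portable protocol that converges in $O(\log N)$ days against an adaptive adversary and stores $O(\log^4 N)$ secret bits per user. Every public portable protocol that converges this quickly needs $N^{\Omega(1)}$ bits per user, and $\tilde O(N)$ bits suffice. Even with polylogarithmically many days, a public portable protocol needs $N^{\Omega(1/(\log\log N)^2)}$ bits per user.

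**Keywords:** Online learning, reputation systems, manipulation-resistance, population protocols, white-box adversaries

## 1. Introduction

We usually think of a reputation as something a person carries around. Two strangers compare credentials, decide whether to do business, and leave with slightly different credentials. Nobody else is consulted, and the credentials can be shown to anyone.

Reputation systems with strong guarantees look different. The algorithm of Christiano (2016) ensures that every set of users does nearly as well as if its members had dealt only with one another. It keeps no secrets from the adversary, but in each round it solves a semidefinite program involving every user. Could it be replaced by a short card attached to each user? If so, could the cards be published?

We show that short cards are enough, provided that they are hidden. Publishing them increases the required size exponentially. The lower bound holds for every update rule, however it is randomized and however long it takes to compute.

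There are two technical challenges. The first is to attack an arbitrary rule. Counting memory is of no use, since the cards together have room for the entire input. We instead maintain a population whose cards look uninformative to a large family of tests, and repeatedly restore this property with a minimax argument.

The second is to learn from pairwise updates when the adversary controls the schedule. We give each user a "ladder" of vectors, which meetings shift up and down. Any set of users with large regret must push mass toward the top of the ladders, and a local acceptance rule prevents this.

Section 2 gives the model and results, and Section 3 outlines the attack. Sections 4 and 5 describe the protocols. The appendices contain the proofs.

### 1.1. Related work

**Manipulation-resistant learning:** Our benchmark and feedback model come from Christiano (2016), who obtains regret $O((T^2N)^{1/3})$ using matrix prediction (Hazan et al. (2012); Christiano (2014)). That paper asks for a distributed implementation with polylogarithmic cost, and for regret that depends only on rounds involving honest users. Our protocols make progress on both requests. The framework is developed further in Christiano (2016b, 2017). We know of no earlier work on whether the state of such a system can be both local and public.

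**Learning with little memory:** Buzaglo et al. (2026) show that Oja's algorithm with a random step size has nearly optimal regret for online PCA. Their adversary is oblivious, and they note that one who sees the iterate defeats the algorithm. Their analysis uses complex step sizes, as does the multivariate Golden–Thompson inequality of Sutter et al. (2017). Our ladders are an elementary relative of that inequality, with shifts in place of complex exponents. They also resemble the weight used to store work in quantum thermodynamics (Skrzypczyk et al. (2014)).

**Population protocols:** Computation by pairwise meetings was formalized by Angluin et al. (2006). Becchetti et al. (2018) detect communities in such a model when meetings are random. Bar-Joseph and Ben-Or (1998) show that a fully informed adversary can delay consensus. Their obstruction does not depend on memory, whereas ours disappears when the cards are large.

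**Adaptive adversaries:** Ajtai et al. (2022) study streaming algorithms whose state is visible, and Peng and Rubinstein (2023) study the memory needed to learn against an adaptive adversary. Those lower bounds concern total memory. Our secret protocol uses the sketch switching technique of Ben-Eliezer et al. (2020). Our attack borrows the combination of minimax and sampling from Nisan's proof of the hard-core lemma (Impagliazzo (1995)).

## 2. Our model

### 2.1. Reputation systems

Let $\mathcal X$ be a set of $N\ge2$ users. In each of at most $T$ rounds:

1. An adversary names distinct users $x_0^t,x_1^t$ and fixes a hidden payoff $p^t\in[-1,1]$.
2. The protocol chooses $s^t\in\{0,1\}$.
3. If $s^t=1$, both users receive $p^t$ and the protocol observes it.

The regret of a set $H\subseteq\mathcal X$ is
$$\mathrm{Reg}(H)=\sum_{t:\,x_0^t,x_1^t\in H}2p^t-\sum_{t,i:\,x_i^t\in H}s^tp^t .$$
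Write $T_H$ for the number of pairs $(t,i)$ with $x_i^t\in H$. Appendix D treats partners who receive different payoffs. All logarithms are natural unless marked otherwise.

A *$D$-day adversary* divides the rounds into $D$ consecutive days and names each user at most once a day. It may still adapt after every round.

### 2.2. Portable protocols

A *portable protocol* gives each user a card of $b$ bits. A meeting reads and rewrites only the cards of its two participants. The rule may also use their names, the date, the observed payoff, a common random string drawn at the start, and coins tossed independently for that meeting. Cards may be rewritten after a rejection. They are maintained faithfully, for example by a database or secure hardware, so the adversary cannot write on them.

In a *public* protocol, the adversary sees everything except coins that have not yet been tossed. In a *secret* protocol, it knows the rule and sees the decisions, but does not see the cards or the random string.

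Our main result is the following lower bound. It holds even if the protocol observes the payoffs of rejected interactions.

**Theorem 1** *There is a constant $c_0>0$ with the following property. Suppose that*
$$2\le K\le e^{c_0(\log N)^{1/3}},\qquad D\le K\log N,\qquad b\le N^{c_0/\log^2K}.$$
*For every public portable protocol with $b$-bit cards, there are a set $H$ and a $D$-day adversary playing $T\ge ND/4$ rounds such that $\mathbb E\,\mathrm{Reg}(H)\ge T/4$.*

For the positive results, fix $0<\varepsilon\le1/8$ and $0<\delta\le1$, and put $L=\log(NT/(\varepsilon\delta))$. Call a protocol *resistant* if, with probability at least $1-\delta$,
$$\mathrm{Reg}(H)\le 20\varepsilon T_H+O\!\left(\frac{|H|L}{\varepsilon^2}\right)\quad\text{simultaneously for all }H\subseteq\mathcal X.\tag{1}$$

**Theorem 2** *Taking $T=ND$, there is a secret portable protocol with cards of $O(DL^3/\varepsilon^5)$ bits that is resistant against every $D$-day adversary.*

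**Theorem 3** *There is a public portable protocol with cards of $O(NL^2/\varepsilon^3)$ bits that is resistant against every adversary.*

In both protocols a meeting takes time nearly linear in the card size. Tuning $\varepsilon$ in (1) recovers the regret bound of Christiano (2016) up to a logarithmic factor. For fixed $\varepsilon$, the users outside $H$ and their meetings with one another enter only through $L$.

To compare the theorems, take $\varepsilon=10^{-3}$, $\delta=1/N$ and $D=\lfloor K\log N\rfloor$, where $K$ is a large constant and $N\to\infty$. On a schedule with at least $ND/4$ rounds, secret cards of $O(\log^4N)$ bits keep every regret below one tenth of the number of rounds. Public cards need $N^{\Omega(1)}$ bits to do the same. No portable protocol converges in $o(\log N)$ days (Appendix A.1).

The remaining pair of properties, short and public, belongs to the original centralized algorithm. Its state is determined by a transcript with at most $D$ entries per user.

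## 3. Sketch of the attack

### 3.1. Naive approach

Assign each user a random side $\sigma_x\in\{\pm1\}$, and let a meeting of $x$ and $y$ pay $\sigma_x\sigma_y$. The protocol must then tell from two cards whether their holders are on the same side.

Initially, any fixed function of a user's card has correlation about $N^{-1/2}$ with her side. A day of random meetings can double the correlations, so this approach lasts only about $\frac12\log_2N$ days. Theorem 2 shows that an adversary who ignores the cards cannot do much better.

An adversary who reads the cards can cancel a correlation by moving a few users to the opposite side. But the correlations that will matter later are too numerous to cancel one at a time.

### 3.2. Doubling the length of the attack

Suppose we have an attack that lasts $d$ days and ends with no expected correlation for any *one* test that we name in advance. Suppose it works on every population that looks uninformative to a certain family $\mathcal G$ of tests. To run it twice, we need the first run to fool all of $\mathcal G$.

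We may name any mixture of tests as the target. By minimax, there is therefore a randomized attack that fools each test of $\mathcal G$ in expectation. Running such attacks independently on many batches of users fools all the tests at once.

The first run now needs a family of its own, covering every mixture it might target. A mixture is approximated by a small sample, whose size is governed by $b$. So we can double the length of the attack at a moderate cost in tests and in users.

## 4. The core algorithm

### 4.1. Ladders

Set $\rho=\varepsilon^3$ and $J=\lceil\rho^{-1}\log(32NT^3)\rceil$. A *ladder* is a sequence $w=(w(1),\dots,w(J))$ of vectors, called rungs. Its *weight* is
$$\|w\|^2=\rho\sum_{j=1}^Je^{\rho j}|w(j)|^2,$$
where $|\cdot|$ is the Euclidean norm. For an integer $k$ and a vector $v$, define
$$\mathrm{Shift}(w,k,v)(j)=\begin{cases}v&\text{if }j-k\le0,\\ w(j-k)&\text{if }1\le j-k\le J,\\ 0&\text{if }j-k>J.\end{cases}$$

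### 4.2. Our core algorithm

The algorithm $\mathcal A_\varepsilon$ gives each user $x$ a ladder $w_x$ with rungs in $\mathbb R^{\mathcal X}$, initially zero. Let $\mathbf e_x$ be her standard basis vector. When $x$ meets $y$, with hidden payoff $p$:

- Form $w_\pm=(w_x\pm w_y)/\sqrt2$ and $\mathbf e_\pm=(\mathbf e_x\pm\mathbf e_y)/\sqrt2$. Obtain estimates $W_\pm\ge0$ of $\|w_\pm\|^2$.
- If $W_+>W_-$, set $P=(W_+-W_-)/(W_++W_-)$. Choose $s=1$ with probability $q=\max\{P,\varepsilon\}$, and set $\hat p=sp/q$.
- Otherwise, set $P=0$, $s=0$ and $\hat p=1$.
- Set
$$\lambda_\pm=\varepsilon^2\hat p\,(\pm1-P),\qquad k_\pm=\left\lfloor\frac{\lambda_\pm-4\varepsilon|\lambda_\pm|}{\rho}\right\rfloor.$$
- Let $w'_\pm=\mathrm{Shift}(w_\pm,k_\pm,\mathbf e_\pm)$. Replace $w_x$ by $(w'_++w'_-)/\sqrt2$ and $w_y$ by $(w'_+-w'_-)/\sqrt2$.

We call the estimates *accurate* if
$$\big|W_\pm-\|w_\pm\|^2\big|\le\varepsilon\|w_\pm\|^2+1.\tag{2}$$

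### 4.3. Analysis sketch

The choice of $P$ makes the first-order change in total weight nonpositive, as in learning with specialists (Freund et al. (1997)). The total weight therefore stays polynomial, and the top rungs stay nearly empty.

Now project all rungs onto the indicator vector of $H$. Regret for $H$ fills the projected ladders from the bottom. Their capacity is $\rho J|H|$, and almost nothing leaves through the top. This bounds the regret.

## 5. Writing ladders on cards

For Theorem 3, a card holds its owner's ladder, rounded to $O(L)$ bits per entry.

For Theorem 2, a card has one page for each day. Let $G_1,\dots,G_D$ be independent $d\times N$ matrices with independent uniform entries $\pm1/\sqrt d$, where $d=O(L/\varepsilon^2)$. Page $i$ of the card of $x$ holds
$$G_i\mathbf e_x,\quad G_iw_x(1),\ \dots,\ G_iw_x(J).$$
Each card generates its own columns, so no shared key is needed. A meeting on day $i$ uses the estimates $W_\pm=\|G_iw_\pm\|^2$. It then applies the resulting shifts to every page, which is possible by linearity.

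## 6. Conclusion

A reputation system can resist manipulation without a global computation, and it can do so without secrets. To do without both while still converging quickly, it needs large reputations. Our lower and upper bounds on their size do not match. Appendix E lists this and other open questions.

## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. Woodruff, and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.

D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, and R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 2006.

Z. Bar-Joseph and M. Ben-Or. A tight lower bound for randomized synchronous consensus. *PODC*, 1998.

L. Becchetti, A. Clementi, P. Manurangsi, E. Natale, F. Pasquale, P. Raghavendra, and L. Trevisan. Average whenever you meet: opportunistic protocols for community detection. *ESA*, 2018.

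O. Ben-Eliezer, R. Jayaram, D. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. *PODS*, 2020.

G. Buzaglo, D. Garber, E. Hazan, and O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.

P. Christiano. Provably manipulation-resistant reputation systems. *COLT*, 2016.

P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016b.

P. Christiano. *Manipulation-resistant online learning*. PhD thesis, UC Berkeley, 2017.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

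R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

P. Skrzypczyk, A. Short, and S. Popescu. Work extraction and thermodynamics for individual quantum systems. *Nature Communications*, 2014.

D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 2017.

## Appendix A. Attacking public cards

### A.1. Sides and costs

The adversary uses $n$ of the users and matches all of them each day, so $T=nD/2$. It keeps a side $\sigma_x\in\{\pm1\}$ for each, and sets $p=\sigma_x\sigma_y$ when $x$ meets $y$. After a day it may *flip* the sides of some users. Define
$$\mathrm{cost}=\sum_{\text{meetings}}(2s-1)p+2D\cdot(\text{number of flips}).$$
Let $\sigma^0$ be the initial sides, and let $H_\pm=\{x:\sigma^0_x=\pm1\}$.

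**Lemma 4** $\mathrm{Reg}(H_+)+\mathrm{Reg}(H_-)\ge T-\mathrm{cost}$.

**Proof** A meeting contributes
$$p(1+\sigma_x^0\sigma_y^0)-2sp=p\,\sigma_x^0\sigma_y^0-(2s-1)p$$
to the left side. The term $p\,\sigma_x^0\sigma_y^0$ is always at least $-1$, and it equals $1$ if neither user has been flipped. Each flipped user has $D$ meetings. ∎

This already shows that logarithmically many days are necessary for any portable protocol. Identify $2^D$ users with $\{0,1\}^D$, match along coordinate $i$ on day $i$, and set $\sigma_x=\prod_i\xi_i^{x_i}$ for independent uniform signs $\xi_i$. Every payoff on day $i$ equals $\xi_i$, which is independent of that morning's cards. So the expected cost is zero.

### A.2. Tests

Fix integers $R\ge1$ and $1\le\ell\le D$ with $\ell2^R\ge D$. We describe an attack lasting $\ell2^R$ days. After day $D$, extend the protocol by accepting with probability $1/2$. The extra meetings have expected cost zero, and extra flips only increase the cost. Lemma 4 therefore still holds in expectation.

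Condition on the common random string. Append the owner's name and the date to each card, so that cards lie in a set $\Omega$ of size at most $2^bN(\ell2^R+1)$. The protocol is now a single randomized rule on pairs of cards. Extend it arbitrarily to all of $\Omega^2$, and let $q(c,c')$ be its acceptance probability.

A *test* is a function $\Omega\to[-1,1]$. A *family* is a nonempty finite set of tests that is closed under negation. A *crowd* $Q$ is a set of users together with their current cards $c_x$ and sides $\sigma_x$. Write
$$\langle f,Q\rangle=\frac1{|Q|}\sum_{x\in Q}\sigma_xf(c_x),\qquad \|Q\|_{\mathcal F}=\max_{f\in\mathcal F}\langle f,Q\rangle.$$

A *strategy on $Q$* matches the members of $Q$ among themselves for a given number of days and flips some of their sides, looking only at their cards and sides. There are finitely many deterministic strategies, and we allow arbitrary mixtures of them. We write $Q'$ for the crowd at the end.

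We use a standard consequence of the moment generating function bounds of Hoeffding (1963). Consider at most $e^S$ random variables $X_i$. Suppose each is an average of at least $m$ terms in $[-1,1]$, which are either independent or sampled without replacement. Then
$$\mathbb E\max_i(X_i-\mathbb EX_i)\le\sqrt{2S/m}.\tag{3}$$

Our parameters are
$$B=\log(12|\Omega|),\qquad \gamma=2^{-\ell-R-6},\qquad \Lambda=3D2^\ell,$$
$$a=\lceil2B/\gamma^2\rceil,\qquad S_r=(\ell+1)B(a+1)^r,\qquad \gamma_r=(2^{r+2}-3)\gamma.$$
Let $m$ be the least power of two that is at least $2S_R/\gamma^2$. Then $2^\ell$ divides $m$, and $m\ge2^\ell/\gamma$.

We prove the following statement by induction for $0\le r\le R$. It is essential that the family does not depend on the crowd.

> **Statement $I_r$.** For every test $h$ there is a family $\mathcal F_r(h)$ of size at most $e^{S_r}$ with the following property. On every crowd $Q$ whose size is a multiple of $m^{r+1}$, some strategy lasting $\ell2^r$ days satisfies
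> $$\mathbb E\langle h,Q'\rangle\le0,\qquad \mathbb E\,\mathrm{cost}\le\Lambda|Q|\big(\|Q\|_{\mathcal F_r(h)}+\gamma_r\big).$$

### A.3. A short attack

**Lemma 5** *Statement $I_0$ holds.*

**Proof** We first pull tests back through a meeting. Suppose that a user with card $c$ has role $i\in\{0,1\}$ in a meeting with payoff $p$, and that her partner has card $c'$. For a test $g$, let $g_{i,p}(c,c')$ be the expected value of $g$ on her new card. Put $g_i^\pm=(g_{i,1}\pm g_{i,-1})/2$. If the two sides are $\sigma$ and $\sigma'$, then
$$\sigma\,g_{i,\sigma\sigma'}(c,c')=\sigma\,g_i^+(c,c')+\sigma'g_i^-(c,c').\tag{4}$$
For a family $\mathcal G$, let $\partial\mathcal G$ consist of all tests $g_i^+(\cdot,c)$ and $g_i^-(c,\cdot)$ with $g\in\mathcal G$, $i\in\{0,1\}$ and $c\in\Omega$. This is a family of size at most $4|\Omega||\mathcal G|$.

For $\theta\ge0$ put $h_\theta=\mathbf 1[h>\theta]-\mathbf 1[h<-\theta]$. There are at most $|\Omega|+1$ distinct such tests. Let $\mathcal G_0$ consist of these tests, the tests $2q(\cdot,c)-1$ for $c\in\Omega$, and their negatives. Define
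$$\mathcal F=\mathcal F_0(h)=\bigcup_{i=0}^{\ell}\partial^i\mathcal G_0.$$
Since $|\mathcal G_0|\le6|\Omega|$, we have $|\mathcal F|\le(12|\Omega|)^{\ell+1}=e^{S_0}$.

*The meetings.* Arrange the crowd uniformly at random into disjoint copies of $\{0,1\}^\ell$. On day $j$, match along coordinate $j$, and let that coordinate determine the roles.

Consider one cube, and suppose for now that its members are independent uniform samples from $Q$. Two users who meet on day $j$ have histories in disjoint subcubes, so their (card, side) pairs are independent. We claim that after $j$ days, the user at each position satisfies
$$\mathbb E[\sigma f(c)]\le2^j\|Q\|_{\mathcal F}\qquad\text{for all }f\in\bigcup_{i\le\ell-j}\partial^i\mathcal G_0.$$
For $j=0$ this is the definition of $\|Q\|_{\mathcal F}$. For the inductive step apply (4), conditioning on $c'$ in the first term and on $c$ in the second.

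In particular, $\mathbb E[\sigma h_\theta(c)]\le2^\ell\|Q\|_{\mathcal F}$ at the end. Each meeting also satisfies
$$\mathbb E[(2s-1)p]=\mathbb E[\sigma\sigma'(2q(c,c')-1)]\le2^\ell\|Q\|_{\mathcal F},$$
as we see by conditioning on $(c',\sigma')$.

The actual cube is sampled without replacement. This changes its law by at most $4^\ell/(2|Q|)$ in total variation, and so changes these expectations by at most $4^\ell/|Q|\le2^\ell\gamma$. Both are therefore at most
$$\beta=2^\ell(\|Q\|_{\mathcal F}+\gamma).$$

*The flips.* After day $\ell$, let $Z=\sigma_xh(c_x)$ for a uniformly random user $x$. We have shown that
$$\Pr[Z>\theta]-\Pr[Z<-\theta]\le\beta\qquad\text{for all }\theta\ge0.$$
Flip each user whose value is positive and lies in the upper $\beta$-tail of the law of $Z$, randomizing at an atom if necessary. More precisely, choose the flip probability as a function of the value, vanishing on nonpositive values, so that
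$$\Pr[\text{flip and }Z>\theta]=\min\{\beta,\Pr[Z>\theta]\}\qquad\text{for all }\theta\ge0.$$
The right side is at least $\Pr[Z>\theta]-\Pr[Z<-\theta]$. Integrating over $\theta$ gives $\mathbb E[Z\mathbf 1_{\rm flip}]\ge\max\{\mathbb EZ,0\}$. Hence
$$\mathbb E\langle h,Q'\rangle=\mathbb EZ-2\,\mathbb E[Z\mathbf 1_{\rm flip}]\le0.$$

There are $\ell|Q|/2$ meetings and at most $\beta|Q|$ expected flips. The expected cost is thus at most $3D|Q|\beta=\Lambda|Q|(\|Q\|_{\mathcal F}+\gamma_0)$. ∎

### A.4. Doubling

**Lemma 6** *For $r<R$, Statement $I_r$ implies Statement $I_{r+1}$.*

**Proof** Let $\mathcal G=\mathcal F_r(h)$. Let $\overline{\mathcal G}$ be the set of averages of $a$ members of $\mathcal G$, with repetition allowed. Define
$$\mathcal F=\mathcal F_{r+1}(h)=\bigcup_{\bar g\in\overline{\mathcal G}}\mathcal F_r(\bar g).$$
Its size is at most $e^{aS_r}e^{S_r}=e^{S_{r+1}}$.

Every $g$ in the convex hull of $\mathcal G$ is uniformly within $\gamma$ of some $\bar g\in\overline{\mathcal G}$. To see this, sample $a$ tests from the mixture defining $g$, and apply (3) to the $2|\Omega|$ signed coordinates of their average.

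Split $Q$ uniformly at random into $m$ equal batches $Q_1,\dots,Q_m$. Their common size is a multiple of $m^{r+1}$, so (3) gives
$$\mathbb E\|Q_i\|_{\mathcal F}\le\|Q\|_{\mathcal F}+\gamma.\tag{5}$$

Condition on the partition. Let $\Pi_i$ be the set of mixed strategies on $Q_i$ that last $\ell2^r$ days and have expected cost at most $\Lambda|Q_i|(\|Q_i\|_{\mathcal F}+\gamma_r)$. This is a polytope. For each $g\in\operatorname{conv}\mathcal G$, applying $I_r$ to $\bar g$ gives a member of $\Pi_i$ with $\mathbb E\langle g,Q_i'\rangle\le\gamma$. This expectation is bilinear in the strategy and in $g$. By the minimax theorem, a single strategy in $\Pi_i$ satisfies
$$\mathbb E\langle g,Q_i'\rangle\le\gamma\qquad\text{for every }g\in\mathcal G.$$

Run these strategies on the $m$ batches in parallel, with independent randomness. Because the protocol is portable, the outcomes $Q_i'$ are independent given the partition. Let $Q^*$ be their union. Then $\langle g,Q^*\rangle$ is an average of $m$ independent terms, each with mean at most $\gamma$. So (3) gives
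$$\mathbb E\|Q^*\|_{\mathcal G}\le2\gamma.\tag{6}$$

For the next $\ell2^r$ days, apply $I_r$ to the crowd $Q^*$ and the test $h$. The final crowd satisfies $\mathbb E\langle h,Q'\rangle\le0$. By (5) and (6), the total expected cost is at most
$$\Lambda|Q|\big(\|Q\|_{\mathcal F}+\gamma+\gamma_r\big)+\Lambda|Q|(2\gamma+\gamma_r).$$
Since $\gamma_{r+1}=2\gamma_r+3\gamma$, this is the required bound. ∎

### A.5. Putting it all together

**Proof of Theorem 1** From the definitions, there is an absolute constant $C\ge1$ such that
$$\log(m^{R+1})\le CR^2\big(\ell+R+\log(b+\log N)\big).$$
Let $R$ be the least positive integer with $2^R\ge4CR^2K$, so that $R=O(\log K)$. Let $\ell=\lceil D/2^R\rceil$. Then $\ell\le1+\log N/(4CR^2)$. We may assume $b\ge1$, and obtain
$$\log(m^{R+1})\le\tfrac14\log N+O\big(R^3+R^2\log b+R^2\log\log N\big).$$
The hypotheses make this at most $\log N$ when $c_0$ is small enough.

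Let $n$ be the largest multiple of $m^{R+1}$ not exceeding $N$. Then $n\ge N/2$, so $T=nD/2\ge ND/4$. Give $n$ users independent uniform sides, independently of the initial cards and the common string. By (3), the resulting crowd satisfies $\mathbb E\|Q\|_{\mathcal F_R(0)}\le\gamma$.

Statement $I_R$, applied with $h=0$, now gives a strategy with
$$\mathbb E\,\mathrm{cost}\le\Lambda n\,2^{R+2}\gamma=\frac{3Dn}{16}\le\frac T2.$$
By Lemma 4, $\mathbb E[\mathrm{Reg}(H_+)+\mathrm{Reg}(H_-)]\ge T/2$. The same inequality holds for some fixed choice of initial sides. For that choice, one of $H_+$ and $H_-$ has expected regret at least $T/4$. ∎

## Appendix B. Analyzing $\mathcal A_\varepsilon$

In every round $|\hat p|\le1/\varepsilon$ and $0\le P\le1$. Consequently
$$|\lambda_+|+|\lambda_-|=2\varepsilon^2|\hat p|\le2\varepsilon,\qquad \rho|k_\pm|\le\tfrac12,\qquad |k_\pm|\le J.$$

### B.1. Bounding the weight

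**Lemma 7** *If all estimates are accurate, then $\sum_x\|w_x\|^2\le3T$ at all times.*

**Proof** Passing between $(w_x,w_y)$ and $(w_+,w_-)$ preserves the sum of the weights. For a unit vector $v$ and $\rho|k|\le1/2$,
$$\|\mathrm{Shift}(w,k,v)\|^2\le e^{\rho k}\|w\|^2+1,$$
because the rungs inserted when $k>0$ have total weight at most $\rho ke^{\rho k}\le1$.

Put $z_\pm=\lambda_\pm-\varepsilon|\lambda_\pm|$. Then $|z_\pm|\le1/2$ and $z_\pm^2\le3\varepsilon|\lambda_\pm|$, so
$$\rho k_\pm\le z_\pm-z_\pm^2\le\log(1+z_\pm).$$
Using (2), a meeting increases the total weight by at most
$$2+\sum_\pm z_\pm\|w_\pm\|^2\le2+\sum_\pm|\lambda_\pm|+\sum_\pm\lambda_\pm W_\pm.$$
If $W_+>W_-$, the last sum is zero by the choice of $P$. Otherwise it equals $\varepsilon^2(W_+-W_-)\le0$. So each meeting adds at most $3$. ∎

### B.2. Filling the ladders

Fix $H$, and let $u$ be its indicator vector. In a round where $x$ meets $y$, write $u_\pm=\langle\mathbf e_\pm,u\rangle$.

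**Lemma 8** *If all estimates are accurate, then*
$$\sum_t\sum_\pm\rho k_\pm^t(u_\pm^t)^2\le\rho J|H|+1.$$

**Proof** Let $\psi(v,z)=v^2-(v-z)^2$. Then
$$\psi(v,0)=0,\qquad\psi(v,v)=v^2,\qquad\psi(v,z)\le\min\{v^2,\,2|v||z|\}.$$
The potential
$$\Psi=\rho\sum_x\sum_{j=1}^J\psi\big(u_x,\langle w_x(j),u\rangle\big)$$
starts at zero and never exceeds $\rho J|H|$. By orthogonality, the joint contribution of $x$ and $y$ can be computed from $(u_\pm,w_\pm)$ in place of $(u_x,w_x)$ and $(u_y,w_y)$.

If $k_\pm\le0$, the shift removes $|k_\pm|$ rungs, each contributing at most $\rho u_\pm^2$, and inserts zeros. It changes $\Psi$ by at least $\rho k_\pm u_\pm^2$.

If $k_\pm>0$, the shift inserts $k_\pm$ rungs, each contributing exactly $\rho u_\pm^2$, and removes the top $k_\pm$ rungs. By Cauchy–Schwarz and Lemma 7,
$$\rho\sum_{j>J-k_\pm}|w_\pm(j)|\le\big(\rho k_\pm e^{\rho k_\pm}e^{-\rho J}\big)^{1/2}\|w_\pm\|\le\sqrt{3Te^{-\rho J}}.$$
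Since $|u|\le\sqrt N$ and $|u_+|+|u_-|\le\sqrt2$, the rungs removed from the top in one meeting contribute at most $\sqrt{24NTe^{-\rho J}}\le1/T$.

Each meeting therefore changes $\Psi$ by at least $\sum_\pm\rho k_\pm u_\pm^2-1/T$. Summing over rounds proves the lemma. ∎

### B.3. Bounding the regret

**Theorem 9** *With probability at least $1-\delta/2$, either some estimate is inaccurate or (1) holds.*

**Proof** Fix a nonempty $H$. For each round define
$$\nu=u_x+u_y,\qquad r=p(2u_xu_y-s\nu),\qquad \Delta=2u_xu_y-P\nu.$$
Then $\sum_t\nu^t=T_H$ and $\sum_tr^t=\mathrm{Reg}(H)$. Also $|r|\le\nu$ and $|\Delta|\le\nu$.

Since $u_+^2+u_-^2=\nu$ and $u_+^2-u_-^2=2u_xu_y$, we have $\sum_\pm\lambda_\pm u_\pm^2=\varepsilon^2\hat p\Delta$. Substituting $\rho k_\pm\ge\lambda_\pm-4\varepsilon|\lambda_\pm|-\varepsilon^3$ into Lemma 8 shows that accuracy implies
$$\sum_t\big(\hat p^t\Delta^t-8\varepsilon|\hat p^t|\nu^t\big)\le\varepsilon T_H+\frac{\rho J|H|+1}{\varepsilon^2}.\tag{7}$$

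It remains to bound the sum over rounds of
$$Y=r-\hat p\Delta+8\varepsilon|\hat p|\nu.$$
Condition on everything that precedes the acceptance coin of the round, including the payoff and the estimates. In both branches of the algorithm, $\mathbb E|\hat p|\le1$ and $\mathbb E\hat p^2\le1/\varepsilon$. If $W_+>W_-$, then
$$\mathbb E[r-\hat p\Delta]=p(P-q)\nu\le\varepsilon\nu.$$
Otherwise $r-\hat p\Delta=2(p-1)u_xu_y\le0$. In both cases $\mathbb EY\le9\varepsilon\nu$.

We also have $|Y|\le\nu(1+2|\hat p|)$ and $\nu\le2$. Hence $\varepsilon^2|Y|\le1$ and $\mathbb EY^2\le10\nu/\varepsilon$. The inequality $e^z\le1+z+z^2$, valid for $|z|\le1$, gives
$$\mathbb Ee^{\varepsilon^2Y}\le e^{19\varepsilon^3\nu}.$$
So $\exp\sum_t(\varepsilon^2Y^t-19\varepsilon^3\nu^t)$ is a supermartingale, whether or not the estimates are accurate. By Markov's inequality, except with probability $\delta(4N)^{-|H|}$,
$$\sum_tY^t\le19\varepsilon T_H+\frac{|H|\log(4N)+\log(1/\delta)}{\varepsilon^2}.\tag{8}$$
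Over all nonempty $H$, these failure probabilities sum to at most $\delta(e^{1/4}-1)\le\delta/2$. Adding (7) and (8), and using $\rho J=O(L)$, gives (1). ∎

## Appendix C. Analyzing the cards

Throughout this section, $w_x$ denotes the exact ladder produced by the shifts that the protocol actually chooses.

**Lemma 10** *Let $G$ be the identity or one of the matrices $G_i$. Storing the rungs $Gw_x(j)$ with $O(L)$ bits per entry suffices to compute $\|Gw_\pm\|^2$ within additive error $1$ in every round.*

**Proof** Collect the rungs of all users into one array, with the unweighted Euclidean norm. Given the shifts, a meeting acts on this array by an affine map whose linear part is nonexpansive. Because $G$ has unit columns, its constant part has norm at most $\sqrt{2J}$. The exact array therefore has norm at most $T\sqrt{2J}$.

Suppose that $G$ has $d'$ rows and each rewritten entry is computed within $\kappa$. The accumulated error then has norm at most $T\kappa\sqrt{2Jd'}$. The quantities $T$, $J$, $d'$ and $e^{\rho J}$ are all $e^{O(L)}$. So the error in a weight is at most $\kappa e^{O(L)}$, and some $\kappa=e^{-O(L)}$ suffices. ∎

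**Proof of Theorem 3** Take $G$ to be the identity. By Lemma 10 the estimates are always accurate, so Theorem 9 applies. Its proof allows the adversary to see all cards. A card has $NJ\cdot O(L)=O(NL^2/\varepsilon^3)$ bits. ∎

**Proof of Theorem 2** We use the following bound of Achlioptas (2003). For any fixed vector $v$,
$$\Pr\Big[\big||G_iv|^2-|v|^2\big|>\varepsilon|v|^2\Big]\le2e^{-d\varepsilon^2/8}.$$

Before day $i$, page $i$ is updated but influences no decision and no shift. The exact ladders on the morning of day $i$ are therefore independent of $G_i$. Condition on them, and apply the bound to the vectors $w_x(j)\pm w_y(j)$ for all pairs of users and all rungs. There are at most $N^2J$ such vectors.

Take $d=\lceil8\varepsilon^{-2}\log(4N^2JD/\delta)\rceil=O(L/\varepsilon^2)$. With probability at least $1-\delta/2$, all these squared norms are preserved within a factor $1\pm\varepsilon$, on every day.

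A user has at most one meeting a day, so she arrives at it with her morning ladder. Together with Lemma 10, this makes every estimate accurate, however the adversary adapts within the day. Theorem 9 now gives (1) with probability at least $1-\delta$. A card has $Dd(J+1)\cdot O(L)=O(DL^3/\varepsilon^5)$ bits. ∎

The proof still works if page $i$ is published on the morning of day $i$. Only the pages for future days need to be hidden.

## Appendix D. Asymmetric payoffs

Suppose now that the adversary chooses a distribution for a pair of payoffs $(p_0^t,p_1^t)\in[-1,1]^2$, drawn independently of the acceptance coin. Following Christiano (2016), compare the total payoff $p(H)$ of a set with
$$\mathrm{OPT}_{\rm sym}(H)=\sum_{t:\,x_0^t,x_1^t\in H}2\min\{\mathbb Ep_0^t,\mathbb Ep_1^t\},$$
where the expectations refer to the chosen distributions. The accounting scheme of that paper is already portable. We repeat its short analysis to include rounding.

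**Corollary 11** *Take $\delta=1/T$. With $O(L)$ additional bits per card, the protocols of Theorems 2 and 3 satisfy, for every fixed $H$,*
$$\mathbb E\big[\mathrm{OPT}_{\rm sym}(H)-p(H)\big]\le25\varepsilon\,\mathbb ET_H+O(|H|L/\varepsilon^2).$$

**Proof** Give each user a balance, initially $1$. If the participants have balances $v_0,v_1$, run the symmetric protocol with payoff
$$p=\frac{v_0p_0+v_1p_1}{v_0+v_1}.$$
Its conditional mean is at least $\min\{\mathbb Ep_0,\mathbb Ep_1\}$. After an acceptance, multiply $v_i$ by $1+\varepsilon(p-p_i)$, which preserves $v_0+v_1$. Then round down to an integer power of $e^{\varepsilon^2}$. The exponent takes $O(L)$ bits.

Each acceptance changes $\log v_i$ by at least $\varepsilon(p-p_i)-5\varepsilon^2$, and no balance exceeds $N$. Hence
$$\sum_{t,i:\,x_i^t\in H}s^t(p^t-p_i^t)\le5\varepsilon T_H+\frac{|H|\log N}{\varepsilon}.$$
Add this to (1) and take expectations. The event that (1) fails contributes at most $2T\delta=2$. ∎

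## Appendix E. Open questions

**The size of public cards:** For $O(\log N)$ days, the answer lies between $N^{\Omega(1)}$ and $\tilde O(N)$. What is the exponent? We also do not know whether the card size and the number of days can both be $N^{o(1)}$.

**Removing the daily limit:** Theorem 2 spends one page per day. Can short secret cards withstand an adaptive adversary with no limit on how quickly users meet?

**Efficient attacks:** The adversary in Theorem 1 solves very large games. Short public cards might still resist polynomial-time adversaries under a cryptographic assumption.

**Forged cards:** Our protocols trust whoever maintains the cards. It would be useful to know how much of the guarantee survives if dishonest users can alter their cards or present old copies.
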